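# The Sample Complexity of Learning Causal Variables by Mediation Analysis in Acyclic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much experience an agent needs to find a causal variable, and a policy that makes it true, whose natural indirect effect is within $\epsilon$ of the largest possible. We consider acyclic environments with $S$ states, $A$ actions, horizon $T\le S$, a binary terminal reward, and a baseline policy whose success rate is bounded away from zero. Up to logarithmic factors, the minimax number of episodes is

$$\frac{SA}{\epsilon^2}\,\min\Big\{\sqrt{ST},\ \frac{T}{\epsilon}\Big\}.$$

The lower bound assumes $2\le A\le S$, $T\gtrsim\log S$ and $\epsilon\lesssim1/\log S$. It holds even when all value functions of the baseline are known exactly. The upper bound is attained by a pessimistic learner with unrestricted computation. At high accuracy, the cost grows as $S^{3/2}$ for logarithmic horizons and reaches that of reward-free exploration for the longest horizons.

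## Introduction

A coarse causal model is attractive because it is small. It replaces a large transition kernel by a few variables, and one may hope that it is correspondingly cheap to learn.

Herlau and Larsen (2022) proposed a way to obtain such a model. A causal variable $Z$ records whether a learned event occurs during an episode. The event, and a policy that brings it about, are chosen to maximize the *natural indirect effect* (NIE) on the return, relative to a baseline policy. Their method uses Bellman recursions for event-conditioned values and never estimates the kernel. They prove that the recursions converge for a fixed variable, but do not bound the experience needed to find the variable.

We ask: how many episodes does the best possible method need to maximize the NIE?

Two known rates serve as reference points. An $\epsilon$-optimal policy for one reward can be learned in $\tilde O(SA/\epsilon^2+S^2A/\epsilon)$ episodes (Zhang, Ji, and Du 2021). Learning the dynamics well enough to plan for *every* reward, known as reward-free exploration, takes $\tilde\Theta(S^2A/\epsilon^2)$ episodes (Jin et al. 2020; Zhang, Du, and Ji 2020). Under the assumptions in the abstract, and for $\epsilon\le1/S$, our results give the following comparison.

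| Task | Episodes, up to logarithms |
|---|---|
| Maximize the return | $SA/\epsilon^2$ |
| Maximize the NIE, $T\asymp\log S$ | $S^{3/2}A/\epsilon^2$ |
| Maximize the NIE, $T\asymp S$ | $S^2A/\epsilon^2$ |
| Reward-free exploration | $S^2A/\epsilon^2$ |

Thus a single binary variable can be polynomially harder to learn than an optimal policy. For the longest horizons, avoiding the kernel saves only logarithmic factors in the worst case. A second regime appears when $S\ge T/\epsilon^2$: the cost is then linear in $S$ but cubic in $1/\epsilon$.

Both exponents come from one property of the objective. A region that the baseline visits with probability $u$ can be *added to the causal variable* at a cost of $O(\sqrt u)$. This limits how much the learner must know about rarely visited regions, and our lower bound shows that the limit is attained.

**Related Work:** Ge et al. (2023) estimate mediation effects in decision processes, and Shrivastava et al. (2026) study best-arm identification for a mediation criterion. In both, the mediator is given. He (2026) optimizes a composite mediator in a linear model, and Baier, Piribauer, and Ziemek (2022) optimize probability-raising causes in a known decision process. We know of no earlier sample complexity bound for learning the variable and its policy jointly.

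Our lower bound uses the paired perturbations of Paninski (2008), which Jin et al. (2020) placed below a tree of decisions, together with the moment-matching priors of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The new difficulty is that the learner chooses its own target, and could declare a state of the tree to be the causal event. Our upper bound draws on one-step deviations from a baseline (Kakade and Langford 2002), pessimism over a set of models (Uehara and Sun 2022), exploration bonuses of order $1/n$ (Ménard et al. 2021), and logarithmic test statistics (Catoni 2012).

## Methods

An *environment* has at most $S$ states, $A$ actions, a start state, and terminal states labeled with the return $Y\in\{0,1\}$. Its kernel $P$ must be *admissible*: under every policy, no state is visited twice and the episode ends within $T\le S$ transitions. Finite-horizon problems are included by making time part of the state. There is no discounting.

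A Markov baseline policy $\pi_a$ is given. The learner knows everything except $P$, and may run $N$ episodes with adaptively chosen policies.

### Mediation Analysis

Following Herlau and Larsen, a causal variable is specified by a map $\Phi$ from states to $[0,1]$. At each visited state $s$, including the terminal one, a *mark* fires independently with probability $\Phi(s)$. We set $Z=1$ if some mark fires. For a Markov manipulation policy $\pi$ (their $\pi_b$), write

$$m=\mathbb P_{\pi_a}(Y=1),\quad p=\mathbb P_{\pi_a}(Z=1),\quad x=\mathbb P_{\pi_a}(Z=1,Y=0),\quad q=\mathbb P_\pi(Z=1).$$

Switching back to $\pi_a$ after a mark fires does not change $q$.

Their objective is the mediation formula of Pearl (2001), $\mathrm{NIE}=\Delta\,(q-p)$, where $\Delta=\mathbb E_{\pi_a}[Y\mid Z=1]-\mathbb E_{\pi_a}[Y\mid Z=0]$. We factor it as $\mathrm{NIE}=\ell\kappa$, with

$$y=\frac xp,\qquad \ell=1-m-y=(1-p)\Delta,\qquad \kappa=\frac{q-p}{1-p}.$$

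The manipulation policy is meant to make $Z$ true, so we give no credit for a product of two negative factors. The score of a pair is

$$J(\Phi,\pi)=\ell_+\kappa_+,$$

with $J=0$ if $p\in\{0,1\}$. This is the positive part of the NIE whenever $q\ge p$. Let $J^*=\sup J$. A pair is *$\epsilon$-optimal* if $J\ge J^*-\epsilon$.

### The Cost of Learning a Causal Variable

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds. Suppose $S\ge C$, $2\le A\le S$, $C\log S\le T\le S$ and $0<\epsilon\le c/\log S$. If a learner returns an $\epsilon$-optimal pair with probability at least $2/3$ for every environment and baseline with $m=1/4$, then*

$$N\ \ge\ c\,\frac{SA}{\epsilon^2\log S}\,\min\Big\{\sqrt{ST},\ \frac{T}{\epsilon\log S}\Big\}.$$

*This remains true if the learner is given the law of the baseline's trajectories and may sample any state–action pair directly, with $N$ counting samples.*

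The baseline's law determines its event-conditioned value functions for every $\Phi$. No improvement in the estimation of those functions can therefore beat this bound.

**Theorem 2 (Upper bound).** *Fix $m_0>0$. For every $0<\epsilon<1$ there is a learner that, whenever $m\ge m_0$, returns an $\epsilon$-optimal pair with probability at least $2/3$ using*

$$N\ \le\ C(m_0)\,\frac{SA}{\epsilon^2}\,\min\Big\{\sqrt{ST},\ \frac T\epsilon\Big\}\log^5\frac{2SA}{\epsilon}$$

*episodes. No bound on its running time is claimed.*

All proofs are in the appendix.

### Marking Rarely Visited States

Marking a rare region can destroy the factor $\ell$, because $\ell$ conditions on an event that may itself be rare. The remedy is to mark a small fraction of the successful episodes as well. Balancing the two costs produces a square root. For a set $B$ of states, define

$$G(B)=\mathbb P_\pi(\text{visit }B,\ Z=0).$$

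**Lemma 1 (Marking).** *Let $J=J(\Phi,\pi)>0$, and suppose $\mathbb P_{\pi_a}(\text{visit }B)\le u$ with $0<u\le1$. There is a variable $\Phi'$, equal to $1$ on $B$, with $p'\ge m\sqrt u$ and*

$$J(\Phi',\pi)\ \ge\ J+\Delta\,G(B)-3\sqrt u/m. \tag{1}$$

*Moreover, the original pair satisfies*

$$\kappa y\ \le\ 8p/m+2(J^*-J). \tag{2}$$

For a near-optimal pair with $\Delta$ bounded away from zero, (1) says that few episodes enter a rare region and still end with $Z=0$. Such regions contribute little variance, so they require few samples.

### Combined Method

Let $C$ be a sufficiently large absolute constant, and set

$$\iota=CS\log\frac{SA}\epsilon,\qquad \bar\theta=\min\{1,\epsilon\sqrt{S/T}\},\qquad n_1=\Big\lceil\frac{\iota\bar\theta}{\epsilon^3}\Big\rceil,\qquad n_2=\frac{2\iota}{\epsilon\bar\theta}.$$

Let $n(s,j)$ count the observed transitions from state $s$ under action $j$. When a deterministic policy $\pi$ is fixed, we write $n(s)=n(s,\pi(s))$, and $Pf(s)$ for the expectation of $f$ after taking action $\pi(s)$ in $s$.

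**Exploration:** Write $H^2(\mu,\nu)=1-\sum_i\sqrt{\mu_i\nu_i}$, and let $\hat P$ be the empirical kernel. Using the current counts, assign to a trajectory the value

$$\rho=\max_t\frac{\iota}{\iota+n(s_t,j_t)}.$$

An *exploration episode* runs a policy maximizing $\mathbb E_{P',\pi}\,\rho$. The maximum is taken jointly over deterministic $\pi$ and admissible $P'$ satisfying $H^2(P'_{s,j},\hat P_{s,j})\le\iota/n(s,j)$ at every observed pair.

**Pessimism:** A *test* consists of a deterministic policy $\pi$ and functions $w,f,g$ on states, with $|w|\le\frac12$ and $0\le f,g\le1$. Put $\xi(s,s')=w(s)(f(s')-g(s))$. Let $\Sigma$ be the sum of $\log(1+\xi(s,s'))$ over observed transitions $(s,\pi(s),s')$. Define $\mathcal M$ as the set of admissible kernels $P'$ such that

$$\Sigma\le\sum_s n(s)\,P'\xi(s)+\iota/2\qquad\text{for every test.} \tag{3}$$

From baseline trajectories, estimate $m,p,x$ by averaging, respectively, $Y$, $\mathbb P(Z=1\mid\text{trajectory})$ and $(1-Y)\,\mathbb P(Z=1\mid\text{trajectory})$. Let $\underline J(\Phi,\pi)$ be the infimum of the score over

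- all $m',p',x'\in[0,1]$ whose square roots are within $\epsilon$ of those of the estimates, and
- all values $q'$ obtained from a kernel in $\mathcal M$.

> **Algorithm 1: Pessimistic mediation learner**
>
> 1. Run $n_1$ episodes of $\pi_a$, and use them to estimate $m,p,x$.
> 2. For every $t<T$ and action $j$, run $n_1$ episodes that follow $\pi_a$, except that they play $j$ at step $t$.
> 3. If $\bar\theta<1$, run $N_3=\lceil CSAn_2\log(SA/\epsilon)\rceil$ exploration episodes.
> 4. Return a pair, with deterministic policy, that maximizes $\underline J$ to within $\epsilon$.

The output has error $O(\epsilon\log(1/\epsilon))$, and Theorem 2 follows by rescaling $\epsilon$. When $\bar\theta=1$, no episode deviates from the baseline more than once.

## The Corridors Environment

We prove Theorem 1 with a family of environments called CORRIDORS. Its parameters are a power of two $M$, integers $L$ and $k$, and small numbers $r,\sigma>0$.

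At the start, every action leads with probability $1/2$ to a failing terminal state $\bot$. Otherwise the agent *survives*. In that case action $0$ leads to the root of a complete binary tree, and every other action is a shortcut to a successful terminal state $\top$.

In the tree, action $0$ moves left and the others move right. Each of the $M$ leaves begins a corridor of $L$ states. In a corridor, action $0$ advances, and ends the episode if taken in the last state. Every other state–action pair in a corridor is an *exit*, which ends the episode at once. There are $K=ML(A-1)$ exits.

Each exit $e$ has a hidden vector $X_e\in[-1,1]^k$. The terminal states are $\bot,\dagger,\top,\circ$ and $(i,\pm)$ for $1\le i\le k$, with the following returns and probabilities.

| | $\bot$ | $\dagger$ | $\top$ | $\circ$ | $(i,\pm)$ |
|---|---|---|---|---|---|
| Return $Y$ | 0 | 0 | 1 | 1 | 1 |
| End of corridor | $\frac12-2r^2$ | $2r^2$ | $\frac12-8r$ | $4r$ | $\frac{2r}k$ |
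| Exit $e$ | 0 | $1-\frac{8r}3$ | 0 | $\frac{4r}3$ | $\frac{2r}{3k}(1\pm\sigma X_{e,i})$ |

The baseline chooses uniformly between actions $0$ and $1$ in the tree, and plays $0$ elsewhere. Its law does not depend on the hidden vectors, and $m=1/4$. Maximizing the return needs no data, since the shortcut is optimal.

Say that a policy *selects* $e$ if, given survival, it takes exit $e$ with probability greater than $1/2$. Put $a_e=\frac1k\sum_i|X_{e,i}|$.

**Lemma 2 (Identification of the best exit).** *There is an absolute constant $c_0>0$ with the following property. Suppose $K\ge2$, $Mr^2\le c_0$, $\sigma\le c_0$, and $a_{e^*}\ge a_e+\delta$ for some $\delta>0$ and all $e\ne e^*$. If $\epsilon\le r\sigma\delta/12$, then the policy of every $\epsilon$-optimal pair selects $e^*$.*

This explains the rate. Ignoring logarithms, assessing one exit takes $Sr/\epsilon^2$ samples, and there are about $MTA$ exits. With $r\asymp M^{-1/2}$, the total is $SAT\sqrt M/\epsilon^2$. The corridors must fit in the state space, which requires $M\lesssim S/T$. The exits must also differ by $\epsilon$ in score, which requires $M\lesssim1/\epsilon^2$.

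## Conclusion

The size of a causal graph is a poor guide to the cost of learning it. The graph studied here has three binary nodes. Yet to compare two actions, the agent must judge each by the best event it could make likely, and this depends on the action's whole distribution of outcomes. The freedom to redefine the event removes only part of that cost, and Lemma 1 determines how much.

Our results concern the objective as it was proposed, and do not certify that its maximizers are causally meaningful. In CORRIDORS, the near-optimal policies take an exit that usually fails. The lower bound applies to any larger class containing these environments. We leave open whether the upper bound extends to environments with cycles, and how the rate behaves as $m\to0$.

## Appendix A: The Lower Bound

### Proof of Lemma 2

All implied constants in this proof are absolute and independent of $c_0$, which we take sufficiently small. Note that $r\le\sqrt{c_0}$ and $\delta\le1$.

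Marking exactly $\dagger$ and $\circ$, and taking any exit, gives $x=r^2$, $p=2r+r^2$ and $q=\frac12-\frac{2r}3$. The score is $\frac38-\frac{3r}2+O(r^2)$. Hence every $\epsilon$-optimal pair satisfies

$$J\ge\tfrac38-\tfrac{3r}2-O(r^2+r\sigma)\ge\tfrac13. \tag{4}$$

**Step 1: The marked event is rare under the baseline.** Put $\zeta=\frac12+x-q$. Episodes that do not survive contribute equally to $x$ and $q$, so

$$\zeta\ge\mathbb P_\pi(\text{survive},\ Z=0)\ge0.$$

Since $\frac13\le J\le\ell=\frac34-y$, we have $y\le\frac5{12}$. Therefore

$$\kappa=\frac{\frac12-\zeta-p(1-y)}{1-p}\le\frac12-\frac p{12}-\zeta .$$

Comparing $J=(\frac34-y)\kappa$ with (4) gives

$$y,\ p,\ \zeta=O(r),\qquad x=O(r^2),\qquad\Phi(\bot)\le2x=O(r^2). \tag{5}$$

**Step 2: Nonterminal marks can be removed.** Call the sequence of nonterminal states in an episode its *route*. Let $\eta$ be the largest probability, over routes, that a nonterminal mark fires. Let $b$ be the probability that one fires under the baseline. Every route is a prefix of a route that the baseline follows with probability $1/(2M)$, so $\eta\le2Mb$.

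Delete all nonterminal marks, and denote the new quantities by primes. Given its route, the baseline ends in $\bot$ with probability at least $\frac12-2r^2$. Thus

$$x-x'\ge b/3,\qquad0\le p-p'\le b.$$

In particular $b=O(r^2)$, and $\eta=O(Mr^2)\le\frac12$.

Nonsurviving episodes contribute at most $b$ to $q-q'$. Surviving episodes contribute at most $\frac\eta{1-\eta}\mathbb P_\pi(\text{survive},Z=0)\le2\eta\zeta$. Hence

$$q-q'=O\big((1+Mr)b\big)=O(r).$$

It follows that $q'>0$. Then $p'>0$ as well, since the baseline can reach every terminal state. Now

$$y-y'=\frac{(x-x')-y(p-p')}{p'}=\Omega(b/r),\qquad\kappa'\ge\kappa-2(q-q').$$

Since $\kappa\ge\frac13$, the score changes by at least $\frac br\big(\Omega(1)-O(r+Mr^2)\big)\ge0$. The policy is unchanged. We may therefore assume that only terminal states are marked, and (4) and (5) still apply.

**Step 3: About half of the mass on $\circ$ and the pairs is marked.** Define

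$$z=\frac{\Phi(\circ)}2+\frac1{4k}\sum_i\big(\Phi(i,+)+\Phi(i,-)\big),\qquad q_0=\frac{\Phi(\bot)}2+\Big(\frac12-\frac{4r}3\Big)\Phi(\dagger)+\frac{4r}3z.$$

The policy that always takes exit $e$ after surviving has

$$q=q_0+\frac{r\sigma}{3k}\sum_iX_{e,i}\big(\Phi(i,+)-\Phi(i,-)\big)\le q_0+\frac{r\sigma}3a_e. \tag{6}$$

The shortcut and the end of a corridor give $q=O(p)=O(r)$. Our policy is a mixture of these options and has $q=\frac12-O(r)$. Consequently $q_0=\frac12-O(r)$, $\Phi(\dagger)=1-O(r)$, and the options other than exits give less than $q_0$.

Put $v=p/r$, so that $v\ge4z$. We have $x\ge r^2\Phi(\dagger)$ and $x\ge\Phi(\bot)/2$. With (5) and (6), these give

$$y\ge\frac rv-O(r^2),\qquad\zeta\ge\frac{4r}3(1-z)-\frac{r\sigma}3 .$$

By (5), $J=\frac38-\frac y2-\frac34(\frac p2+\zeta)+O(r^2)$. Substituting,

$$J\le\frac38-r\Big[\frac32+\frac{(v-2)^2}{8v}+\Big(\frac v4-z\Big)\Big]+O(r^2+r\sigma).$$

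The last two terms in the bracket are nonnegative, so by (4) both are $O(r+\sigma)$. Hence $\frac14\le z\le\frac34$.

**Step 4: An exchange argument.** Suppose the policy does not select $e^*$. By (6), and since $a_{e^*}\ge\delta$,

$$q\le q_0+\frac{r\sigma}3\Big(a_{e^*}-\frac\delta2\Big).$$

In each pair $(i,\pm)$, mark only the state whose sign agrees with $X_{e^*,i}$, breaking ties arbitrarily. Set $\Phi(\circ)=2z-\frac12\in[0,1]$. This preserves $z,x,p$ and $q_0$. Taking exit $e^*$ now gives $q=q_0+\frac{r\sigma}3a_{e^*}$. Since $\Delta\ge\ell>\frac12$, the score rises by more than $r\sigma\delta/12\ge\epsilon$, a contradiction. ∎

### Proof of Theorem 1

We use Lemma 1 of Cai and Low (2011). For every positive even $D$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$, such that $\int|t|\,d\nu_1-\int|t|\,d\nu_0$ is twice the error of the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $D$. By Bernstein's theorem this error is $\Theta(1/D)$. Take $D=2\lceil\log_2S\rceil$ and call the difference $3\delta$, so that $\delta=\Theta(1/\log S)$.

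**Parameters.** Let $k=\lfloor S/8\rfloor$ and $L=\lfloor T/16\rfloor$. Let $M$ be the largest power of two not exceeding $\min\{S/T,\ c_1/(\epsilon\log S)^2\}$. Put

$$r=\sqrt{c_0/M},\qquad\sigma=\frac{12\epsilon}{r\delta},\qquad n=\Big\lfloor\frac{kD}{15r\sigma^2}\Big\rfloor .$$

Choose the constant $c_1$ small enough that $\sigma\le c_0$, and then $c$ small enough that $M\ge1$. For large $C$, the environment has $M+ML+2k+4\le S$ states, depth $1+\log_2M+L\le T$, and $K\ge10$ exits.

**One exit.** Draw the coordinates of $X_e$ independently, either all from $\nu_0$ or all from $\nu_1$. We bound the total variation distance between the two resulting laws of $n$ outcomes of $e$.

Condition on the outcomes with their signs erased, whose law does not depend on $X_e$. The signs belonging to different pairs are then independent. Suppose pair $i$ occurs $R$ times. Its signs $\omega_1,\dots,\omega_R$ have density

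$$\sum_{F\subseteq[R]}\sigma^{|F|}\,\mathbb E\big[X_{e,i}^{|F|}\big]\prod_{h\in F}\omega_h$$

with respect to the uniform distribution. By moment matching and Parseval's identity, the distance for this pair is at most $\big(\sum_{l>D}\binom Rl\sigma^{2l}\big)^{1/2}$.

The count $R$ is binomial with mean $\mu=4rn/(3k)$, and $\mu\sigma^2\le D/11$. Since $\mathbb E\binom Rl\le\mu^l/l!$,

$$\mathbb E\sum_{l>D}\binom Rl\sigma^{2l}\le\sum_{l>D}\frac{(D/11)^l}{l!}\le\sum_{l>D}4^{-l}\le4^{-D}.$$

Applying Jensen's inequality and summing over pairs, the total distance is at most $k2^{-D}\le1/S$.

**All exits.** Suppose $N\le Kn/10$. Generate in advance an infinite list of outcomes for every exit, to be revealed in order. First draw all hidden coordinates independently from $\nu_0$. At most $K/10$ exits are sampled more than $n$ times, and at most one is selected. So for some exit $e^*$, the event

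$$\mathcal E=\{e^*\text{ is sampled at most }n\text{ times and is not selected}\}$$

has probability at least $0.8$.

This event depends on the list of $e^*$ only through its first $n$ entries. If the coordinates of $X_{e^*}$ are drawn from $\nu_1$ instead, $\mathcal E$ therefore has probability at least $0.8-1/S$. Under this second prior, Hoeffding's inequality shows that every $a_e$ is within $\delta$ of its mean, except with probability $2S^2\exp(-2k\delta^2)=o(1)$. In that case Lemma 2 applies, and the learner fails on $\mathcal E$.

For large $S$ the average failure probability exceeds $1/2$, so the same holds in some fixed environment. A successful learner thus needs

$$N>\frac{Kn}{10}=\Omega\Big(\frac{SAT\sqrt M}{\epsilon^2\log S}\Big),$$

which is the stated bound. We counted only samples of exits, and all other transition probabilities may be revealed. This proves the final assertion. ∎

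## Appendix B: The Upper Bound

Implied constants may now depend on $m_0$, and we may assume that $\epsilon$ is sufficiently small in terms of $m_0$. Algorithm 1 has $\log N=O(\log(CSA/\epsilon))$. Taking $C$ large therefore makes $\iota$ exceed any required constant multiple of $S\log(NSA/\epsilon)$.

### Proof of Lemma 1

Fix $0<t\le m$. Set $\Phi'=1$ on $B$, and add an independent mark of probability $t/m$ at every successful terminal state. Then

$$x'\le x+u,\quad p'-x'\ge\max\{p-x,t\},\quad p\le p'\le p+u+t,\quad q'\ge q+G(B).$$

If $p'<1$, it follows that

$$y'\le\frac{x+u}{\max\{p,t\}},\qquad\kappa'_+\ge\kappa+\frac{G(B)-u-t}{1-p}.$$

If $p'=1$, the same holds with $\kappa'_+=0$, because $q+G(B)\le1\le p+u+t$.

For (1), take $t=m\sqrt u$. Then $\ell'\ge\ell-\sqrt u/m$. Since $\kappa'_+\le1$,

$$J'\ge\ell\kappa'_+-\sqrt u/m\ge J+\Delta\,(G(B)-u-t)-\sqrt u/m,$$

which implies (1).

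For (2), the case $2p>m$ is immediate from $\kappa y\le1$. Otherwise use the construction with $B=\emptyset$, $u=0$ and $t=2p$. It gives

$$J^*\ge(\ell+y/2)(\kappa-4p)\ge J+\kappa y/2-4p.\qquad∎$$

### The Confidence Sets

**Lemma 3.** *With probability at least $0.9$, the following statements hold.*

1. *For every $\Phi$, the square roots of $m,p,x$ are within $\epsilon$ of those of their estimates.*
2. *The true kernel belongs to $\mathcal M$.*
3. *For every $P'\in\mathcal M$ and every test, writing $V(s)=\mathbb E_{s'\sim P_{s,\pi(s)}}(f(s')-g(s))^2$,*

$$\sum_sn(s)w(s)\,(P'-P)f(s)\le2\sum_sn(s)w(s)^2V(s)+\iota. \tag{7}$$

*Proof.* For an average $\hat\mu$ of $n_1$ independent $[0,1]$-valued variables with mean $\mu$, Chernoff's bound gives

$$\mathbb P\big(|\sqrt{\hat\mu}-\sqrt\mu|>\epsilon/2\big)\le2\exp(-n_1\epsilon^2/4).$$

Since $\bar\theta\ge\epsilon$, we have $n_1\epsilon^2\ge\iota$. Take a union bound over a grid of maps $\Phi$ with mesh $\epsilon^2/(16S)$. Rounding to this grid changes each true or empirical square root by at most $\epsilon/4$. This proves the first statement.

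Now fix a test. As transitions that agree with $\pi$ are observed, both

$$\prod(1+\xi)\exp(-P\xi)\qquad\text{and}\qquad\prod(1+\xi)^{-1}\exp(P\xi-2P\xi^2)$$

are nonnegative supermartingales. For the second, use $(1+\xi)^{-1}\le1-\xi+2\xi^2$, valid for $|\xi|\le\frac12$. Each product ends above $\exp(\iota/4)$ with probability at most $\exp(-\iota/4)$.

Take a union bound over all $\pi$ and a grid of $w,f,g$ with mesh $1/(NT)$. Rounding changes the logarithm of each product by $O(1)$. Hence, for all tests simultaneously,

$$\sum_sn(s)(P\xi-2P\xi^2)(s)-\iota/2\ \le\ \Sigma\ \le\ \sum_sn(s)P\xi(s)+\iota/2 .$$

The right inequality says that $P\in\mathcal M$. Combining the left inequality with (3), and replacing $w$ by $-w$, gives (7). ∎

### Coverage of the Data

For a deterministic policy $\pi$ and a set $B$ of nonterminal states, write $n(B)=\sum_{s\in B}n(s)$, using the final counts.

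**Lemma 4.** *With probability at least $0.9$, for all such $\pi$ and $B$,*

$$\mathbb P_{\pi_a}(\text{visit }B)\le2\,(n(B)+\iota)/n_1, \tag{8}$$

*and, if $\bar\theta<1$,*

$$\mathbb P_\pi(\text{visit }B)\le(n(B)+\iota)/n_2. \tag{9}$$

*Proof.* In step 2 of the algorithm, count the episodes of type $(t,j)$ for which $s_t\in B$ and $\pi(s_t)=j$. This count is at most $n(B)$. It is a sum of independent indicators with total mean $\mu\ge n_1\mathbb P_{\pi_a}(\text{visit }B)$, so it falls below $\mu/2-\iota$ with probability at most $\exp(-\iota)$. A union bound over at most $(2A)^S$ choices proves (8).

For (9) we need subadditivity of squared Hellinger distance (Jayram 2009; Foster et al. 2024), and we include a proof. Run one policy under $P$ and $P'$. Let $h_t$ be the squared Hellinger distance between their transition distributions at step $t$, with $h_t=0$ after termination. We claim that the trajectory laws satisfy

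$$H^2\le10\,\mathbb E_P\sum_th_t. \tag{10}$$

Work under $P$, and let $\Lambda_t$ be the square root of the likelihood ratio of $P'$ to $P$ after $t$ transitions. Then $\mathbb E[\Lambda_{t+1}\mid\text{past}]=(1-h_t)\Lambda_t$. Let $\tau$ be the first time that $\Lambda_t\ge2$, or $T$ if there is none. Telescoping gives

$$\alpha:=1-\mathbb E\Lambda_\tau\le2\,\mathbb E\sum_th_t.$$

Since $\mathbb E\Lambda_\tau^2\le1$, we also have $\mathbb E(\Lambda_\tau-1)^2\le2\alpha$. Using $\lambda\le2(\lambda-1)^2$ for $\lambda\ge2$,

$$H^2=1-\mathbb E\Lambda_T\le\alpha+\mathbb E[\Lambda_\tau;\ \Lambda_\tau\ge2]\le5\alpha,$$

which proves (10).

By the method of types and $H^2\le\mathrm{KL}$, the first $n$ observations of a state–action pair satisfy $H^2(\hat P_{s,j},P_{s,j})\le\iota/n$, except with probability $(n+1)^S\exp(-\iota)$. By a union bound, $P$ is feasible in every exploration episode with probability at least $0.99$. On this event, the triangle inequality shows that the chosen $P'$ has $h_t=O\big(\iota/(\iota+n(s_t,j_t))\big)$.

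Let $\rho^*$ be the maximum over deterministic policies of $\mathbb E_P\,\rho$, computed with the final counts. Counts only increase, so in every exploration episode

$$\rho^*\le\mathbb E_{P'}\rho\le2\,\mathbb E_P\rho+4H^2=O\Big(\mathbb E_P\sum_t\frac\iota{\iota+n(s_t,j_t)}\Big).$$

The middle inequality uses $b\le2a+2(\sqrt a-\sqrt b)^2$ for each trajectory probability.

Each state–action pair is used at most once per episode. The realized sums on the right therefore total at most $SA\iota(1+\log N)$ over all episodes. By Markov's inequality, their conditional expectations total at most twenty times this with probability at least $0.95$. Hence

$$\rho^*=O(SA\iota\log N/N_3)\le\iota/n_2.$$

Finally, $\rho\ge\iota/(\iota+n(B))$ whenever $\pi$ visits $B$. This gives (9). ∎

### Evaluating a Manipulation Policy

Fix a deterministic policy $\pi$. Define $I=1+\lceil\log_2(\bar\theta/\epsilon)\rceil$ *levels* $\theta=\bar\theta2^{-i}$, $0\le i<I$. The lowest level is at most $\epsilon$.

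For each level, construct a set $B_\theta$ by processing the nonterminal states in a topological order of the true environment. Let $\varphi_\theta(s)$ be the probability that $\pi$ reaches $s$ without an earlier visit to $B_\theta$. Put $s$ in $B_\theta$ exactly when

$$\varphi_\theta(s)>\theta\epsilon\,n(s)/\iota.$$

Write $\beta_\theta=\mathbb P_\pi(\text{visit }B_\theta)=\sum_{s\in B_\theta}\varphi_\theta(s)$. Then

$$n(B_\theta)\le\iota\beta_\theta/(\epsilon\theta). \tag{11}$$

**Lemma 5.** *Assume (7). Fix $\Phi$ and $P'\in\mathcal M$, and let $q'$ be the value of $q$ under $P'$. Put $\beta=0$ if $\Phi=1$ on $B_{\bar\theta}$, and $\beta=\beta_{\bar\theta}$ otherwise. Then*

$$q-q'\le19I\epsilon+2\beta+2\sum_\theta\theta\,G(B_\theta).$$

*Proof.* Let $f(s)$ be the probability, under $P'$ and $\pi$, that no mark fires at or after $s$. Put $g=P'f$ at nonterminal states and $g=1$ at terminal states. Then $f=(1-\Phi)g$.

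Run $\pi$ under $P$. After drawing the mark at a state, stop if it fires, if the state is terminal, or if the state lies in $B_{\bar\theta}$. Otherwise continue, and update the current level to the smallest $\theta$ for which $B_\theta$ has not been visited. Before the first update the level is $0$. It never decreases.

Let $d(s,\theta)$ be the probability of continuing from $s$ at level $\theta$. This is zero if $s\in B_\theta$, and at most $\varphi_\theta(s)$ otherwise. In both cases $d(s,\theta)\le\theta\epsilon n(s)/\iota$. Put $d(s)=\sum_\theta d(s,\theta)$ and $\Gamma(s)=\sum_\theta\theta\,d(s,\theta)$. Summation and Cauchy–Schwarz give

$$d(s)\le2\epsilon n(s)/\iota,\qquad d(s)^2\le I\,\Gamma(s)\,\epsilon n(s)/\iota. \tag{12}$$

We track the potential $U+\theta U^2$. Here $U=f(s)$ on arrival at $s$. After the mark is drawn, $U=0$ if it fires and $U=g(s)$ otherwise. The initial potential is $1-q'$.

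Drawing a mark cannot lower the expected potential, by convexity. Raising the level cannot lower it either. A transition from $s$ at level $\theta$ changes it in expectation by

$$\theta V(s)-(1+2\theta g(s))R(s),\qquad R=(P'-P)f.$$

With $W=d+2g\Gamma\le3d$, the expected final potential is therefore at least

$$1-q'+\sum_s(\Gamma V-WR)(s).$$

Apply (7) with $w=W\iota/(18I\epsilon n)$, taking $w(s)=0$ when $n(s)=0$, in which case $W(s)=0$. By (12), $0\le w\le\frac13$ and $2Ww\le\Gamma$. Multiplying (7) by $18I\epsilon/\iota$ gives

$$\sum_sWR\le\sum_s\Gamma V+18I\epsilon.$$

So the expected final potential is at least $1-q'-18I\epsilon$.

We now bound it from above. The final potential is zero if a mark fired. Unmarked stops in $B_{\bar\theta}$ contribute at most $2\beta$. At an unmarked terminal stop, $Z=0$ and the potential equals one plus the current level. That level is either at most $\epsilon$, or equals $2\theta$ for a level $\theta$ whose set $B_\theta$ was visited. The expectation is thus at most

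$$1-q+\epsilon+2\beta+2\sum_\theta\theta\,G(B_\theta).$$

Comparing the two bounds proves the lemma. ∎

### Proof of Theorem 2

Assume the conclusions of Lemmas 3 and 4, which hold together with probability at least $0.8$. Then $\underline J\le J$ for every pair. We will exhibit one pair with $\underline J\ge J^*-O(I\epsilon)$, which shows that the output is $O(I\epsilon)$-optimal. We may assume that $J^*$ exceeds a large constant multiple of $\epsilon$.

**Choosing the pair.** Start with an $\epsilon$-optimal pair $(\Phi_0,\pi)$. We may take $\pi$ deterministic, since maximizing $q$ for fixed $\Phi_0$ is an ordinary control problem. By (8) and (11),

$$\mathbb P_{\pi_a}(\text{visit }B_\theta)\le4\epsilon^2/(\theta\bar\theta). \tag{13}$$

If $\bar\theta=1$, let $B=B_{\bar\theta}$. If $\bar\theta<1$, let $B=\emptyset$. In the second case, (9) and (11) give $\beta_{\bar\theta}\le\beta_{\bar\theta}/2+\epsilon\bar\theta/2$, so $\beta_{\bar\theta}\le\epsilon$.

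Apply Lemma 1 to $B$ with $u=4\epsilon^2/m_0^2$. In both cases we obtain a pair $(\Phi,\pi)$ with

$$J\ge J^*-O(\epsilon),\qquad p\ge\epsilon,\qquad\beta\le\epsilon,$$

where $\beta$ is as in Lemma 5. By our assumption on $J^*$, also $1-p\ge J\ge8\epsilon$.

**The error in $q$.** Apply (1) to this pair and each $B_\theta$. Its left side is at most $J^*$, so (13) gives

$$\Delta\,G(B_\theta)=O\big(\epsilon+\epsilon/\sqrt{\theta\bar\theta}\big).$$

Since $\theta\le\bar\theta\le1$, we get $\theta\Delta G(B_\theta)=O(\epsilon)$. Lemma 5 now yields

$$\Delta\,(q-q')_+=O(I\epsilon)\qquad\text{for every }P'\in\mathcal M.$$

**The error in the score.** Take any $m',p',x',q'$ allowed in the definition of $\underline J$. The square roots of $m',p',x'$ are within $2\epsilon$ of the true ones. Hence $|m'-m|\le4\epsilon$, $|p'-p|\le4\epsilon$, $0<p'<1$, and

$$\sqrt{y'}\le\frac{\sqrt x+2\epsilon}{\sqrt p-2\epsilon}\le\sqrt y+\frac{8\epsilon}{\sqrt p}.$$

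By (2) and $p\ge\epsilon$, we have $\kappa y=O(p)$. Therefore

$$\kappa(\ell-\ell')_+\le4\epsilon+16\epsilon\sqrt{\kappa y/p}+64\epsilon^2/p=O(\epsilon).$$

Using $1-\kappa=(1-q)/(1-p)$ and $1-p\ge8\epsilon$, we also have

$$\ell(\kappa-\kappa')_+\le2\Delta\big((q-q')_++4\epsilon\big)=O(I\epsilon).$$

Finally,

$$\ell'_+\kappa'_+\ge\ell\kappa-\kappa(\ell-\ell')_+-\ell(\kappa-\kappa')_+\ge J^*-O(I\epsilon).$$

Thus $\underline J(\Phi,\pi)\ge J^*-O(I\epsilon)$, as required.

**Counting episodes.** Steps 1 and 2 use

$$(1+AT)n_1=O\big(A\iota\epsilon^{-2}\min\{\sqrt{ST},T/\epsilon\}\big)$$

episodes. Step 3 runs only when $\sqrt{ST}<T/\epsilon$, and then uses $O\big(A\iota\epsilon^{-2}\sqrt{ST}\log(SA/\epsilon)\big)$ episodes. Since $I=O(\log(1/\epsilon))$, running the algorithm with $\epsilon/(C'(m_0)\log(2/\epsilon))$ in place of $\epsilon$, for a sufficiently large $C'(m_0)$, proves the theorem. ∎
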